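# Learning the Fermi-Hubbard Model with Single-Site Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heisenberg-limited protocols for the Fermi-Hubbard model rely on trusted two-site operations. This work determines the cost of doing without them. Consider bounded-degree graphs with $N$ sites and hopping amplitudes bounded away from zero. With number-conserving single-site Gaussian pulses, the optimal worst-case evolution time for $\epsilon$-accurate learning, up to gauge, is $\tilde\Theta(\epsilon^{-1}+N^{1/2})$. It drops to $\tilde\Theta(\epsilon^{-1}+N^{1/3})$ when the unknown interaction is bounded away from zero, and to $\tilde\Theta(\epsilon^{-1})$ when particle-hole pulses are allowed. In particular, a $\pi$ flux through a ring can be detected long before any particle can travel around it.

## 1 Introduction

A local spin Hamiltonian can be learned at the Heisenberg limit using only single-qubit operations, at a cost essentially independent of the system size [2]. Even static single-qubit fields suffice [4]. Ni, Li and Ying [1] obtained the same scaling for the Fermi-Hubbard model, and Mirani and Hayden [3] extended it to complex hopping amplitudes and chemical potentials.

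The Fermionic protocols need a stronger resource. To find the sign of a hopping amplitude $h_{12}$, the protocol of [1] prepares the two-site state $\frac{1+\mathrm i}{2}|{\uparrow}\rangle_1+\frac{1-\mathrm i}{2}|{\uparrow}\rangle_2$. This takes a tunneling operation of known phase, although tunneling is what is being learned. Recent algorithms that respect parity superselection [5, 6] also assume trusted multi-mode gates. It is therefore natural to ask how long learning takes if every operation acts on one site, so that only the unknown Hamiltonian moves particles.

The difficulty is that number-conserving single-site operations provide no phase reference between sites [7]. Individual signs become unobservable, and one must measure their products around cycles, which are Aharonov-Bohm fluxes. Ordinary interferometry on a cycle of length $N$ takes time of order $N$. Multiparticle interferometers [8, 9, 10] let each of $M$ particles cover a short arc, but in the scheme of [9] the signal is exponentially small in $M$. To our knowledge, neither a protocol polynomially faster than ordinary interferometry nor a polynomial lower bound was known in this setting.

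This paper gives matching bounds. For free Fermions, the optimal protocol measures blocks of modes in random bases. For interacting Fermions, it compares the momenta of blocks of particles with those of the blocks of holes between them.

Several ingredients are borrowed. Hamiltonian reshaping comes from [1, 2]. That a short shift of a rigid pattern of identical particles can acquire the full flux is discussed in [11]. The lower bound combines the twist of Lieb, Schultz and Mattis [12] with a light-cone bound on Fisher information, as in [13]. The particle-hole protocol adapts the dependence of the parity of Kitaev's chain [14] on its boundary condition.

## 2 Main results

### 2.1 Preliminaries and notations

Let $G=(V,E)$ be a known connected graph with $N$ sites and maximum degree $\mathfrak d$. The Hamiltonian is

$$
H=-\sum_{\{i,j\}\in E}\ \sum_{\sigma\in\{\uparrow,\downarrow\}}h_{ij}\big(c_{i\sigma}^\dagger c_{j\sigma}+c_{j\sigma}^\dagger c_{i\sigma}\big)+\sum_i\xi_i\,n_{i\uparrow}n_{i\downarrow}. \tag{1}
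$$

Its real coefficients satisfy $\gamma\le|h_{ij}|\le1$ and $|\xi_i|\le1$, for a fixed $\gamma\in(0,\frac12]$. We call $H$ *interacting* if also $|\xi_i|\ge\gamma$ for all $i$. Constants may depend on $\gamma$ and $\mathfrak d$. The accuracy is $\epsilon\le\frac16$, the failure probability is $\eta$, and a tilde hides powers of $\log(N/(\epsilon\eta))$.

An *experiment* prepares an occupation-number state, evolves it under $H$ with finitely many instantaneous pulses inserted, and measures all occupations. Each pulse acts on one site. The experiment is fixed before it starts, but may depend on random bits and earlier outcomes. The cost of a protocol is its worst-case total evolution time.

A *passive* pulse is a $U(2)$ rotation of $(c_{i\uparrow},c_{i\downarrow})$. Examples are spin rotations and the phases $e^{\mathrm i\theta n_{i\sigma}}$ used in [1]. A *particle-hole* pulse is the Gaussian unitary $c_{i\uparrow}+c_{i\uparrow}^\dagger$, which physically requires a phase-coherent particle reservoir.

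Write $n_i=n_{i\uparrow}+n_{i\downarrow}$. A gauge transformation $\mathcal G=\exp(\mathrm i\sum_i\phi_in_i)$ commutes with number-conserving pulses and with the measurement, and fixes the initial state up to a phase. Hence $H$ and $\mathcal GH\mathcal G^\dagger$ give identical statistics. For $\phi_i\in\{0,\pi\}$ this remains true with particle-hole pulses. We therefore say that a protocol *learns* $H$ if, for some $g\in\{\pm1\}^V$, its output satisfies

$$
|\hat h_{ij}-g_ig_jh_{ij}|\le\epsilon,\qquad|\hat\xi_i-\xi_i|\le\epsilon
$$

on all edges and sites simultaneously. The *flux* of a cycle is the product $s\in\{\pm1\}$ of the signs of its hopping amplitudes.

We compare distributions through their affinity $B(P,Q)=\int\sqrt{\mathrm dP\,\mathrm dQ}$, which is jointly concave. Their total variation distance is at most $\sqrt{1-B^2}$, and the likelihood-ratio test on $r$ samples errs with probability at most $B^r$. If $P$ and $Q$ come from the same measurement of two pure states, then $B$ is at least the modulus of their overlap.

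### 2.2 Main algorithm and theoretical results

The magnitudes are learned first. They are then used to turn the unknown evolution into gates, with which the fluxes are measured.

**Algorithm 1** (single-site learning, outline).

1. Estimate every $|h_{ij}|$ and $\xi_i$ (Section 3.2).
2. While the graph is not a tree, choose many vertex-disjoint cycles (Section 3.7). Measure their fluxes in parallel (Sections 3.3–3.5), and discard one edge of each.
3. Give the tree edges positive signs, and recover the discarded signs in reverse order.

**Theorem 1** (Informal). *In the worst case over bounded-degree graphs with $N$ sites, the optimal total evolution time is as follows.*

| Pulses | Hamiltonian | Time |
|---|---|---|
| passive | arbitrary $\xi$, or $\xi=0$ | $\tilde\Theta(\epsilon^{-1}+N^{1/2})$ |
| passive | interacting | $\tilde\Theta(\epsilon^{-1}+N^{1/3})$ |
| passive and particle-hole | arbitrary $\xi$ | $\tilde\Theta(\epsilon^{-1})$ |

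The formal statement is Theorem 9. Heuristically, after time $t$ a ring consists of about $N/t$ independent blocks. If the flux is spread evenly, a particle crossing one block acquires a phase of order $t/N$. The number of crossing particles can have variance of order $t$ for free Fermions, and $t^2$ in general. The total squared signal is then $t^2/N$ or $t^3/N$.

## 3 Method description

We begin with one edge, continue with one cycle, and end with general graphs.

### 3.1 Hamiltonian reshaping

Choose hopping terms of (1) that act on disjoint pairs of modes. Give each chosen pair, and each remaining mode, its own label in $\mathbb Z_{2N}$. Let $q_{i\sigma}$ be the label of mode $i\sigma$, and put $D=\exp(\frac{\pi\mathrm i}{N}\sum q_{i\sigma}n_{i\sigma})$. Averaging $D^{-l}HD^l$ over $l\in\mathbb Z_{2N}$ keeps the chosen terms and the interaction, and removes all other hopping. Further phase pulses add any bounded potentials $\mu_{i\sigma}n_{i\sigma}$.

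By the first-order Trotter formula, the resulting Hamiltonian can be run for time $t$ with error $\delta$, using evolution time $t$ and $\mathrm{poly}(N,t,1/\delta)$ pulses. Since $\delta$ does not affect the evolution time, we take it negligibly small and treat reshaping as exact. Operations on disjoint edges can thus run in parallel.

The interaction cannot be switched off in this way. It vanishes, however, on sites holding at most one particle.

### 3.2 Two-site case

On an edge $\{i,j\}$, put one spin-down particle at $j$ and $n\in\{0,1\}$ spin-up particles at $i$. Keep only the spin-down hopping, and add a potential $\mu n_{i\downarrow}$. In the basis $|j\rangle,|i\rangle$ of positions of the spin-down particle, the Hamiltonian is

$$
-hX+(n\xi+\mu)\Pi,\qquad h=h_{ij},\quad\xi=\xi_i,\quad\Pi=|i\rangle\langle i|. \tag{2}
$$

**Lemma 2.** *With passive pulses, all $|h_{ij}|$ and $\xi_i$ can be estimated within $\kappa\le1$, with probability $1-\eta$, in time $\mathcal O(\kappa^{-1}\log(N/(\kappa\eta)))$.*

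*Proof.* Under (2), the particle is found at $i$ after time $t$ with probability $2A(1-\cos\omega t)$, where
$$\omega^2=4h^2+(n\xi+\mu)^2,\qquad A=h^2/\omega^2.$$
Use $(n,\mu)=(0,0),(1,0),(1,1)$. Then $\omega\in[2\gamma,3]$ and $A\ge\gamma^2/8$. Since $|h|=\omega_{00}/2$ and $\xi=(\omega_{11}^2-\omega_{10}^2-1)/2$, it suffices to estimate these frequencies.

Draw $t$ uniformly from $[0,\tau]$ with $\tau\ge13/\gamma$, and let $y$ indicate that the particle moved. With $\operatorname{sinc}x=\sin x/x$,

$$
-\mathbb E[y\cos\nu t]/A=\operatorname{sinc}((\omega-\nu)\tau)+\operatorname{sinc}((\omega+\nu)\tau)-2\operatorname{sinc}(\nu\tau).
$$

For $\nu\in[2\gamma,3]$, the last two terms total at most $0.1$ in modulus. The right side is therefore above $0.74$ if $|\nu-\omega|\le1/\tau$, and at most $0.6$ if $|\nu-\omega|\ge2/\tau$.

Maximize the empirical mean of $-y\cos\nu t$ over a grid of spacing $1/\tau$. By Hoeffding's inequality, $\mathcal O(\log(N\tau/\eta))$ samples give every frequency within $2/\tau$. Take $\tau=\mathcal O(1/\kappa)$, and cover $E$ by $\mathcal O(1)$ matchings, using both orientations of each edge. ∎

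The circuits below need errors below $1/N$ per gate, and calibrating that precisely would cost time $N$. Composite pulses [16] avoid this cost.

**Lemma 3.** *Given $\delta$, there is an $\ell=\mathcal O(\log(1/\delta))$ such that every $\alpha\in\mathbb R$ admits phases $\phi_0,\dots,\phi_\ell$ with*

$$
\Big\|e^{\mathrm i\phi_0Z}\prod_{j=1}^{\ell}\big(e^{\mathrm i\theta X}e^{\mathrm i\phi_jZ}\big)-e^{\mathrm i\alpha\operatorname{sgn}(\theta)X}\Big\|\le\delta\qquad\text{whenever }\tfrac\pi8\le|\theta|\le\tfrac{3\pi}8 .
$$

*Proof.* We use [15, Theorems 3 and 5] in the following form. Let $\ell$ be odd. Let $\tilde P$ be a real odd polynomial of degree at most $\ell$, and $\tilde Q$ a real even polynomial of degree at most $\ell-1$, with $\tilde P^2+(1-x^2)\tilde Q^2\le1$ on $[-1,1]$. Then, for suitable phases, the product has first row $(P(\cos\theta),\ \mathrm iQ(\cos\theta)\sin\theta)$, where $P,Q$ are polynomials with real parts $\tilde P,\tilde Q$.

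Let $p(x)=2\Pr[\mathrm{Bin}(\ell,\frac{1+x}2)>\ell/2]-1$. This odd polynomial has $|p|\le1$ on $[-1,1]$ and $p(x)\ge1-2e^{-\ell x^2/2}$ on $[0,1]$. Take
$$\tilde P(x)=p(x)\cos\alpha,\qquad\sqrt{1-x^2}\,\tilde Q(x)=p(\sqrt{1-x^2})\sin\alpha.$$
The first rows of the product and of the target are unit vectors. The real part of their inner product is
$$p(\cos\theta)\cos^2\alpha+p(|\sin\theta|)\sin^2\alpha\ge1-2e^{-\ell/15}.$$
Both matrices lie in $SU(2)$, so their distance is at most $2e^{-\ell/30}$. ∎

Suppose that $|h_{ij}|$ is known within $\gamma/4$, and that only spin $\sigma$ is present on sites $i,j$. Apply Lemma 3 with $X=c_{i\sigma}^\dagger c_{j\sigma}+\text{h.c.}$ and $Z=n_{i\sigma}-n_{j\sigma}$. These are Pauli matrices on the one-particle sector and vanish on the other sectors. Running the hopping for time $\pi/(4|\hat h_{ij}|)$ gives an admissible $\theta$. We obtain the beam splitter

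$$
\exp\big(\mathrm i\alpha\operatorname{sgn}(h_{ij})(c_{i\sigma}^\dagger c_{j\sigma}+\text{h.c.})\big) \tag{3}
$$

for any $\alpha$. Taking $\delta$ to be a sufficiently high power of $\eta/N$ costs time $\tilde{\mathcal O}(1)$ per gate, and lets us treat (3) as exact.

For interacting models there is also a non-Gaussian gate.

**Lemma 4.** *Let $H$ be interacting, let $N$ be large, and suppose $|h_{ij}|$ and $\xi_i$ are known within $\kappa\le N^{-1/3}$. Consider states with exactly one particle at $j$ and no spin-down particle at $i$. On these states, for any $\alpha$, passive pulses implement*
$$e^{\mathrm i\beta n_{i\uparrow}}\,e^{\mathrm i\alpha n_{i\uparrow}n_{j\downarrow}}$$
*up to a global phase, with error $\mathcal O(N^{-5/4})$ and in time $\mathcal O(\log N)$. The phase $\beta$ is unknown but does not depend on $\alpha$.*

*Proof.* We first use only spin-down hopping and spin-down phases. Nothing happens if the particle at $j$ has spin up. Otherwise (2) applies, with $n=n_{i\uparrow}$.

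Assume first that the coefficients are known exactly. We use a two-pulse sequence similar to the Rydberg gate of [17]. Let $V_n$ be the evolution (2) with $\mu=-\xi$ for time $\pi/(2|h|)$, so that $V_1=\pm\mathrm iX$. The two diagonal entries of a $2\times2$ unitary have equal modulus, so there is a diagonal unitary $D$ with $\operatorname{tr}(DV_0)=0$. Waiting for time $t$ between two pulses gives

$$
U_n=V_nDe^{-\mathrm in\xi t\Pi}V_n.
$$

The matrix $U_1$ is diagonal. So is $U_0=D^{-1}(DV_0)^2$, because a traceless $2\times2$ matrix has a scalar square. Choose $t\le2\pi/|\xi|$ such that
$$\langle j|U_1|j\rangle/\langle j|U_0|j\rangle=e^{\mathrm i\pi/64}.$$
These choices do not depend on the sign of $h$. When the sequence is designed from the estimates, the true $U_n$ is within $\mathcal O(\kappa)$ of a known diagonal matrix $\hat U_n$ with this ratio.

Next we suppress the off-diagonal entries. Pick $n_*\in\{0,1\}$ and a diagonal unitary $D'$ with $\operatorname{tr}(D'\hat U_{n_*})=0$. Replace $U_n$ by $(D'U_n)^2$, and likewise $\hat U_n$. Squaring a $2\times2$ matrix multiplies its off-diagonal entries by its trace. Their moduli therefore gain a factor $\mathcal O(\kappa)$ for $n=n_*$, and at most $2$ for the other value.

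Do this six times, alternating $n_*$. All off-diagonal entries become $\mathcal O(\kappa^4)$, the nominal ratio becomes $-1$, and still $\|U_n-\hat U_n\|=\mathcal O(\kappa)$. After one more phase pulse, the gate equals, up to error $\mathcal O(\kappa^4)$,

$$
e^{-\mathrm i\theta_n}e^{\mathrm i\theta_nZ_j},\qquad Z_j=n_{j\uparrow}-n_{j\downarrow},\qquad\theta_n=(2n-1)\tfrac\pi4+\mathcal O(\kappa).
$$

Finally, apply Lemma 3 with $\delta=N^{-2}$ and the axes exchanged, using exact spin rotations at $j$. This gives $e^{-\mathrm i\ell\theta_n}e^{-\mathrm i\alpha(2n-1)Z_j/4}$ with error $\mathcal O(\ell\kappa^4+\delta)$. Known single-site phases convert it into the stated gate, with $\beta=\ell(\theta_0-\theta_1)$. ∎

### 3.3 Single-cycle case

Consider a cycle with sites $1,\dots,L$ and flux $s$, and switch off every other edge touching it. Write $c_x=c_{x\uparrow}$. By gauge invariance, we may assume in the analysis that $h_{x,x+1}>0$ for $x<L$. Extend the notation by $c_{x+L}=s\,c_x$. Then (3) reads $\exp(\mathrm i\alpha(c_x^\dagger c_{x+1}+\text{h.c.}))$ for every integer $x$.

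Every element of $U(n)$ is a product of $\mathcal O(n)$ layers of nearest-neighbor beam splitters and phases [18]. Hence any number-conserving Gaussian unitary on an arc $c_{x+1},\dots,c_{x+n}$, with $n\le L$, can be applied in time $\tilde{\mathcal O}(n)$ without knowing $s$.

**Direct interferometry.** Prepare one particle in the mode $(c_L+c_1)/\sqrt2=(c_L+s\,c_{L+1})/\sqrt2$. A balanced beam splitter on $c_L,c_{L+1}$ then reveals $s$. This takes time $\tilde{\mathcal O}(L)$, and we use it for short cycles.

For long cycles, we select some of the modes $c_1,\dots,c_L$ as *working modes*. We list them in order as $a_1,\dots,a_{L'}$ and put $a_{x+L'}=s\,a_x$.

**With particle-hole pulses.** Let $L\ge4$, and use the first $L'=2\lfloor L/2\rfloor$ modes. Put $\chi_x=a_x+a_x^\dagger$ and $\chi_x'=\mathrm i(a_x^\dagger-a_x)$. Then

$$
X_x:=a_x^\dagger a_{x+1}+\text{h.c.}=\tfrac{\mathrm i}2(\chi_x\chi'_{x+1}-\chi'_x\chi_{x+1}).
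$$

The two terms commute, and conjugation by the pulse $\chi_x$ reverses only the first. Therefore
$$e^{\mathrm i\pi X_x/4}\chi_xe^{\mathrm i\pi X_x/4}\chi_x=e^{\pi\chi'_x\chi_{x+1}/4}.$$
This gate exchanges $\chi'_x$ and $\chi_{x+1}$ up to a known sign.

Apply these commuting gates for $x=1,\dots,L'$ to the vacuum, in two layers. Measure the total parity of the even-numbered modes. In the Heisenberg picture, this observable is a known multiple of $\prod_{x\text{ even}}\chi'_{x-1}\chi_{x+1}$. Since $\chi_{L'+1}=s\chi_1$, it equals $s$ times the parity of the odd-numbered modes, up to a known sign. The outcome thus determines $s$, in time $\tilde{\mathcal O}(1)$.

### 3.4 Single-cycle case without using the interaction

This protocol uses only spin-up particles, so it works for every $\xi$.

For a subspace $F$ of modes, let $|F\rangle$ be the Slater determinant that fills it. A *random-basis measurement* applies a Haar-random single-particle unitary and measures the occupations. We record the subspace $R$ spanned by the orbitals found occupied. For an $n$-particle state $\rho$, the density of $R$ is proportional to $\langle R|\rho|R\rangle$ with respect to the uniform measure on $n$-dimensional subspaces.

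We need one fact about partial measurements. Suppose $F\subset\mathcal A\oplus\mathcal A'$, and measuring the modes $\mathcal A$ of $|F\rangle$ gives $R$. Annihilating the orbitals of $R$ leaves $|F\cap R^\perp\rangle$, and the modes of $\mathcal A$ must then be empty. If the amplitude is nonzero, the state left on $\mathcal A'$ is therefore

$$
\big|\operatorname{proj}_{\mathcal A'}(F\cap R^\perp)\big\rangle. \tag{4}
$$

The next lemma shows that a random basis distinguishes Slater determinants with an advantage independent of the dimension.

**Lemma 5.** *Let $P,P'$ be the outcome laws of a random-basis measurement on $|F\rangle,|F'\rangle$, where $\dim F=\dim F'=n$. Then*
$$1-B(P,P')\ge(1-\tfrac\pi4)\big(1-|\langle F|F'\rangle|^2\big).$$

*Proof.* Choose orthonormal bases $v_j$ of $F$ and $v'_j$ of $F'$ with $\langle v_i,v'_j\rangle=\rho_j\delta_{ij}$ and $\rho_j\in[0,1]$. Then $\varrho:=|\langle F|F'\rangle|^2=\prod_j\rho_j^2$.

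Generate a uniform $R$ as the column span of a standard complex Gaussian matrix $A$. It is independent of $A^\dagger A$. Let $Y,Y'$ be the $n\times n$ matrices with columns $A^\dagger v_j$ and $A^\dagger v'_j$. Since $|\det Y|=\det(A^\dagger A)^{1/2}|\langle R|F\rangle|$, and similarly for $Y'$,

$$
B(P,P')=\frac{\mathbb E\,|\det Y|\,|\det Y'|}{\mathbb E\,|\det Y|^2}.
$$

The $j$th columns of $Y$ and $Y'$ have correlation $\rho_j$, and different pairs of columns are independent. Expand $|\det Y|$ in orthonormal Hermite polynomials of its real coordinates. Sample a polynomial with probability proportional to its squared coefficient, and let $d_j$ be its degree in column $j$. Then $B(P,P')=\mathbb E\prod_j\rho_j^{d_j}$.

Each $d_j$ is even, because negating a column preserves $|\det Y|$. Given the other columns, $\det Y$ is a multiple of a standard complex Gaussian $\zeta$. Hence
$$\Pr[d_j=0]=(\mathbb E|\zeta|)^2/\mathbb E|\zeta|^2=\pi/4.$$

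Assume $0<\varrho<1$; the endpoints follow by continuity. Put $u=\sum_{j:\,d_j>0}\log\rho_j^2/\log\varrho$. Then $0\le u\le1$ and $\mathbb Eu=1-\pi/4$. By convexity,
$$\prod_j\rho_j^{d_j}\le\varrho^u\le1-u(1-\varrho).$$
Taking expectations proves the claim. ∎

Let $W=\lceil\sqrt N\rceil$. If $L<4W$, use direct interferometry. Otherwise let $M=\lfloor L/(2W)\rfloor$, so that $2\le M\le W/2$. Take the first $2WM$ modes as working modes, and divide them into consecutive groups $l_1,r_1,\dots,l_M,r_M$ of size $W$. Call $l_m\oplus r_m$ a *station* and $r_m\oplus l_{m+1}$ a *bond*.

A Gaussian unitary on each bond prepares

$$
|\Psi_s\rangle=\prod_{m=1}^M\prod_{j=1}^W\frac{r_{m,j}^\dagger+l_{m+1,j}^\dagger}{\sqrt2}\,|\mathrm{vac}\rangle,\qquad l_{M+1,j}=s\,l_{1,j}.
$$

Then perform an independent random-basis measurement at each station. The experiment takes time $\tilde{\mathcal O}(W)$. Let $P_s$ be the law of its outcome $(R_1,\dots,R_M)$.

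**Theorem 6.** *The two outcome laws satisfy*
$$1-B(P_+,P_-)\ge\Big(1-\frac\pi4\Big)\Big(\frac W{W+2}\Big)^{2M}\ge\Big(1-\frac\pi4\Big)e^{-2}.$$

*Proof.* Let $k_m$ be the number of particles in $l_{m+1}$, so that $|\Psi_s\rangle=s^{k_M}|\Psi_+\rangle$. The law of $y=(R_2,\dots,R_M)$ does not depend on $s$. Given $y$, station 1 holds a Slater determinant by (4). Its two possible states have overlap $\mathbb E[(-1)^{k_M}\mid y]$.

Let $p_e(y)$ and $p_o(y)$ be the joint densities of observing $y$ and an even, respectively odd, value of $k_M$. Lemma 5 and the Cauchy-Schwarz inequality give

$$
\frac{1-B(P_+,P_-)}{1-\pi/4}\ge\int\frac{4p_ep_o}{p_e+p_o}\ge\Big(2\int\sqrt{p_ep_o}\Big)^2. \tag{5}
$$

It remains to show that the other stations do not reveal the parity of $k_M$.

The outcome $y$ records the station totals $k_{m-1}+W-k_m$ for $m\ge2$. Together with $k_M$, these determine $\mathbf k=(k_1,\dots,k_M)$. We may therefore compute $p_e,p_o$ as if $\mathbf k$ were measured first. The $k_m$ are independent with law $q(k)=2^{-W}\binom Wk$. Given $k_m$, bond $m$ is in a pure state, and each of its halves is maximally mixed within its number sector.

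Let $Q_{\mathbf k}$ be the law of $y$ given $\mathbf k$. We claim that, for $\mathbf k\in\{0,\dots,W-1\}^M$,

$$
B(Q_{\mathbf k},Q_{\mathbf k+\mathbf 1})\ge\prod_{m=2}^M\Lambda(k_m),\qquad\Lambda(k)=\frac{2\sqrt{(W-k)(k+1)}}{W+2}\le1. \tag{6}
$$

Measure the stations in order. Suppose that, before station $m$ is measured, $l_m$ holds $|F\rangle$ under $\mathbf k$ and $|F\oplus v\rangle$ under $\mathbf k+\mathbf 1$, where $v$ is one additional orbital. For $m=2$, the two maximally mixed states are averages over a random pair of this form. By joint concavity, it suffices to treat each such pair.

Write $k=k_m$. Under both alternatives, the station holds $\dim F+W-k$ particles. In the state $|R\rangle$, let $w(R)$ be the probability that $F$ is full and $l_m\ominus(F\oplus v)$ is empty. Let $p(R)$ be the conditional probability that $v$ is occupied. The two densities of $R$ are proportional to $w(1-p)$ and $wp$.

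Draw $R$ with density proportional to $w$. Conditioning $|R\rangle$ on the event defining $w$ leaves a Slater determinant of $W-k$ particles in the $W+1$ modes $v\oplus r_m$. The weight $w$ is invariant under unitaries on these modes, so this determinant is uniformly distributed. Consequently $p\sim\mathrm{Beta}(W-k,k+1)$. The affinity of the two laws of $R$ is thus

$$
\frac{\mathbb E\sqrt{p(1-p)}}{\sqrt{\mathbb Ep\ \mathbb E(1-p)}}\ge\frac{2\,\mathbb E[p(1-p)]}{\sqrt{\mathbb Ep\ \mathbb E(1-p)}}=\Lambda(k).
$$

Now fix an outcome $R$ that is possible under both alternatives. To compute the state left on $l_{m+1}$, we may omit the projection of bond $m$ onto its value of $k_m$, since $\dim R$ enforces that value. The unprojected bond is a Slater determinant, so (4) applies. Formula (4) preserves inclusion of subspaces. The two states on $l_{m+1}$ therefore again differ by one additional orbital. Induction over the stations proves (6).

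Finally, pair $\mathbf k$ with $\mathbf k+\mathbf 1$. Apply the Cauchy-Schwarz inequality once to the pairs with $k_M$ even, and once to those with $k_M$ odd. Adding the results and using (6) gives

$$
2\int\sqrt{p_ep_o}\ge\Big(\sum_{k=0}^{W-1}\sqrt{q(k)q(k+1)}\,\Lambda(k)\Big)^M=\Big(\sum_kq(k)\frac{2(W-k)}{W+2}\Big)^M=\Big(\frac W{W+2}\Big)^M.
$$

Substitute this into (5), and use $M\le W/2$. ∎

Hence $\mathcal O(\log(N/\eta))$ repetitions and a likelihood-ratio test determine $s$, in time $\tilde{\mathcal O}(N^{1/2})$. The likelihood ratio is a ratio of squared moduli of determinants, so it can be computed efficiently.

### 3.5 Single-cycle case using the interaction

Let $W=\lceil N^{1/3}\rceil$. We use robust phase estimation (RPE) [19], [20, Theorem 2] in the following form. There is a fixed list of $\mathcal O(\log^2W)$ Hadamard tests of positive powers of a unitary $S$. On an eigenvector of $S$, their outcomes give the eigenphase within $1/W$ modulo $2\pi$, with probability at least $1-W^{-2}$. The exponents sum to less than an integer $K$, where $W\le K=\mathcal O(W\log W)$.

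Run RPE on $e^{\mathrm i\zeta}S$ for a uniformly random angle $\zeta$, and subtract $\zeta$ from the result. The error of the resulting estimate $\hat\theta$ then has a law independent of the eigenphase. Let $y$ consist of $\zeta$ and the test outcomes. The Kraus operator $A_y$ is a polynomial in $S$ of degree less than $K$. Evaluating on eigenvectors shows that

$$
\int e^{\mathrm i\hat\theta(y)}A_y^\dagger A_y\,\mathrm dy=\lambda S,\qquad|\lambda|\ge1-3/W^2, \tag{7}
$$

where $\lambda$ does not depend on $S$.

If $L<24K$, or $N$ is below a fixed constant, use direct interferometry. Otherwise let $M=\lfloor L/(12K)\rfloor$, so that $2\le M\le W^2/12$. Divide the first $12KM$ sites into triples. Each triple supplies one working mode and one ancilla pair, with the pair initialized to occupations $1,0$.

For $0\le m<M$, define two windows of working modes,

$$
I_m=\{4Km+1,\dots,4Km+4K\},\qquad I'_m=I_m+2K.
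$$

Let $S_m$ be the Gaussian unitary that fixes the vacuum and shifts $I_m$ cyclically. It sends $a_x^\dagger$ to $a_{x+1}^\dagger$, except that the last mode goes to the first. Define $S'_m$ in the same way on $I'_m$.

**Algorithm 2** (flux of an interacting cycle).

1. Fill the middle $2K$ modes of every $I_m$, and leave the other working modes empty.
2. Run randomized RPE on all $S_m$ in parallel, obtaining $\hat\theta_m$.
3. Run randomized RPE on all $S'_m$ in parallel, obtaining $\hat\theta'_m$.
4. Output $z=(-1)^{M-1}\exp\big(\mathrm i\sum_m(\hat\theta'_m-\hat\theta_m)\big)$.

Step 2 measures the momentum of each block of particles. Step 3 measures the momentum of each block of holes.

**Theorem 7.** *Algorithm 2 satisfies $\mathbb Ez=s|\lambda|^{2M}$, where $|\lambda|^{2M}\ge\frac12$. Under the assumptions of Lemma 4, it can be implemented with error $o(1)$ as one experiment with passive pulses, in time $\tilde{\mathcal O}(N^{1/3})$.*

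*Proof.* Write $\mathbf S=\prod_mS_m$ and $\mathbf S'=\prod_mS'_m$, and let $|\psi_0\rangle$ be the initial state. After step 2, the state is a combination of the occupation states $\prod_mS_m^{k_m}|\psi_0\rangle$ with $0\le k_m<K$. In each of them, the last mode of every $I_m$ is empty, and every mode $x_m=4Km+2K$ is occupied.

On such a state, $\mathbf S$ replaces each occupied $a_x^\dagger$ by $a_{x+1}^\dagger$. So does $\mathbf S'$, except at the modes $x_m$. Put $b_m=a^\dagger_{x_m+1}$. The product $a_{x_1}^\dagger\cdots a_{x_M}^\dagger$ is sent to $b_1\cdots b_M$ by $\mathbf S$, and to $b_0\cdots b_{M-1}$ by $\mathbf S'$. Since $b_M=s\,b_0$,

$$
\mathbf S'=(-1)^{M-1}s\,\mathbf S\qquad\text{on the span of these states.} \tag{8}
$$

Let $\mathbf A_y$ be the product of the Kraus operators of step 2. It commutes with $\mathbf S$. Apply (7) to step 3, then (8), and then the adjoint of (7) to step 2:

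$$
\begin{aligned}
\mathbb Ez&=(-1)^{M-1}\lambda^M\int e^{-\mathrm i\sum_m\hat\theta_m}\langle\psi_0|\mathbf A_y^\dagger\mathbf S'\mathbf A_y|\psi_0\rangle\,\mathrm dy\\
&=s\,\lambda^M\bar\lambda^M\langle\psi_0|\mathbf S^\dagger\mathbf S|\psi_0\rangle=s|\lambda|^{2M}.
\end{aligned}
$$

Moreover $|\lambda|^{2M}\ge1-6M/W^2\ge\frac12$.

It remains to implement a Hadamard test of $S^r$ in one window. Each window contains $4K$ ancilla pairs, and each RPE call uses fewer than $K$, so an unused pair is always available.

Use a Gaussian unitary on the window's arc to place the following on consecutive sites: the empty ancilla, the filled ancilla, and the $4K$ single-particle eigenmodes of $S$. Other ancillas are only permuted. The spin of the filled ancilla is the control qubit, and a passive pulse prepares it.

Apply alternating even and odd layers of swaps to the $4K$ eigenmodes. The product of two layers is a cycle of length $4K$. In $4K$ double layers, each eigenmode therefore visits the site next to the control once, and the original order is restored. At each visit, apply Lemma 4 with $\alpha$ equal to $r$ times that mode's eigenphase.

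All these gates use the same edge, and hence the same $\beta$. Their product is controlled-$S^r$ times $e^{\mathrm i\beta\hat n}$, where $\hat n$ counts the particles in the window's working modes. In step 2, this extra factor is a global phase. In step 3, it commutes with all remaining tests and does not affect their outcomes.

Rotate the control spin to the required measurement basis. Move its spin-down component to the empty ancilla using (3), and flip the spin there. All particles now have spin up again, and we undo the Gaussian unitary. The result remains stored in the ancilla occupations until the final measurement.

Each test takes time $\tilde{\mathcal O}(K)$. The experiment uses Lemma 4 a total of $\mathcal O(N\log^2N)$ times, so its error is $o(1)$. ∎

By Hoeffding's inequality, averaging $\operatorname{Re}z$ over $\mathcal O(\log(N/\eta))$ repetitions determines $s$.

### 3.6 Lower bounds

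**Theorem 8.** *Let $G$ be the ring with $N$ sites, and fix any known $\xi$. Let $H_+$ have all hopping amplitudes equal to $1$, and let $H_-$ differ from it only by $h_{N,1}=-1$. Suppose an adaptive protocol distinguishes them with probability at least $2/3$ in total time $T$.*

1. *If its pulses are number-conserving single-site unitaries, Gaussian or not, then $T=\Omega(N^{1/3})$.*
2. *If $\xi=0$ and its pulses are passive, then $T=\Omega(N^{1/2})$.*

*Proof.* With periodic indices, define

$$
H(a)=-\sum_{x,\sigma}\big(e^{\mathrm ia}c_{x+1,\sigma}^\dagger c_{x\sigma}+\text{h.c.}\big)+\sum_x\xi_xn_{x\uparrow}n_{x\downarrow}.
$$

Then $H_+=H(0)$. For $\mathcal G=\exp(\frac{\mathrm i\pi}N\sum_{x=1}^Nx\,n_x)$, we have $\mathcal GH_-\mathcal G^\dagger=H(\pi/N)$. We may therefore replace $H_-$ by $H(\pi/N)$.

Fix an experiment of duration $t$. Let $\psi_a(u)$ be its state at time $u$, and put $J=\partial_aH(a)$. By Duhamel's formula, the component of $\partial_a\psi_a(t)$ orthogonal to $\psi_a(t)$ has norm at most $\int_0^t(\operatorname{Var}_{\psi_a(u)}J)^{1/2}\mathrm du$. Integrating over $a$ bounds the angle between $\psi_0(t)$ and $\psi_{\pi/N}(t)$. The two outcome laws thus satisfy

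$$
1-B\le\frac{\pi^2t^2}{2N^2}\ \sup_{a,\ u\le t}\operatorname{Var}_{\psi_a(u)}J. \tag{9}
$$

In case 2, the state is always a Slater determinant. If $P$ is its one-particle projector and $j$ is the one-particle matrix of $J$, then
$$\operatorname{Var}J=\operatorname{tr}\big(Pj(1-P)j\big)\le\operatorname{tr}j^2=4N.$$

In case 1, pass to the interaction picture of the pulses and the on-site terms. The generator becomes a time-dependent sum of even nearest-neighbor terms of norm at most $2$. The Fermionic Lieb-Robinson bound [21] gives absolute constants $C,v$ with the following property. An even observable $O$ on one edge, evolved for time $u$, is within $C\|O\|e^{vu-r}$ of an even observable supported within distance $r$ of that edge.

Even observables with disjoint supports are uncorrelated in an occupation-number state. Two edge terms of $J$ at distance $d$ therefore have covariance $\mathcal O(\min\{1,e^{vu-d/2}\})$. Summing over pairs of edges gives $\operatorname{Var}J=\mathcal O(N(1+u))$.

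Thus (9) reads $1-B\le f(t)$, where $f(t)=C't^2(1+t)/N$ in case 1 and $f(t)=C't^2/N$ in case 2. Both functions are increasing and superadditive.

Fix the protocol's random bits and induct on the number of experiments. Conditioning on the first outcome shows that the full transcripts have affinity at least
$$(1-f(t))_+\,(1-f(T-t))_+\ge1-f(T).$$
The bound survives averaging over the random bits. Success probability $2/3$ requires total variation distance at least $1/3$, and hence $f(T)\ge1-\sqrt{8/9}$. ∎

### 3.7 General graphs

It remains to measure all independent fluxes in few rounds. We use the short-cycle argument of Erdős and Pósa [22], iterated much as in the decongestion lemma of [23].

Let $b$ be the cycle rank of a graph: its number of edges, minus its number of vertices, plus its number of components. Suppose $b\ge1$, and repeatedly remove vertices of degree at most one. This does not change $b$.

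The remaining graph has a cycle with $\mathcal O(\log N)$ vertices of degree at least three. Indeed, either a component is a cycle, or suppressing the vertices of degree two gives a multigraph of minimum degree three. In such a multigraph, breadth-first search finds a cycle of length $\mathcal O(\log N)$.

Deleting the vertices of this cycle lowers $b$ by at most $1+\sum(\deg-2)=\mathcal O(\log N)$, where the sum runs over the cycle. Repeating produces $\Omega(b/\log N)$ vertex-disjoint cycles, and always at least one.

One round of Algorithm 1 measures these cycles and discards one edge of each from the current graph. The graph stays connected, and its cycle rank is multiplied by $1-\Omega(1/\log N)$. A spanning tree is therefore reached after $\mathcal O(\log^2N)$ rounds.

**Theorem 9.** *For every connected graph of maximum degree $\mathfrak d$, Algorithm 1 learns the Hamiltonian (1) with probability at least $1-\eta$, in total evolution time*

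- **(a)** $\tilde{\mathcal O}(\epsilon^{-1}+N^{1/2})$ *with passive pulses;*
- **(b)** $\tilde{\mathcal O}(\epsilon^{-1}+N^{1/3})$ *with passive pulses, if $H$ is interacting;*
- **(c)** $\tilde{\mathcal O}(\epsilon^{-1})$ *with passive and particle-hole pulses.*

*It uses $\tilde{\mathcal O}(1)$ experiments and $\mathrm{poly}(N,1/\epsilon,1/\eta)$ pulses. Conversely, on the ring, every protocol with success probability at least $2/3$ needs time $\Omega(\epsilon^{-1}+N^{1/2})$, $\Omega(\epsilon^{-1}+N^{1/3})$ and $\Omega(\epsilon^{-1})$ in the respective cases.*

*Proof.* Apply Lemma 2 with $\kappa=\min\{\epsilon,\gamma/4\}$, and require also $\kappa\le N^{-1/3}$ in case (b). In each round, measure the chosen cycles in parallel, using Theorem 6 in case (a), Theorem 7 in case (b), and Section 3.3 in case (c). There are $\mathcal O(N)$ cycles in total. A union bound over the calibration, the flux tests, and the errors neglected in Sections 3.1 and 3.2 costs only logarithmic factors.

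Some gauge makes every edge of the final tree positive. Each discarded edge lies on a measured cycle whose other edges belong to the tree or were discarded in later rounds. Going through the rounds backward therefore recovers every sign in that gauge. This proves the upper bounds.

The output of a successful learner determines the flux of the ring, so Theorem 8 gives the lower bounds in $N$. For the dependence on $\epsilon$, compare $h_{12}=1$ with $h_{12}=1-3\epsilon$. No output is valid for both. The Hamiltonians differ by $6\epsilon$ in norm, so an experiment of duration $t$ has $1-B\le18\epsilon^2t^2$, whatever its pulses. The transcript argument of Theorem 8 then gives $T=\Omega(\epsilon^{-1})$. ∎

*Remark.* Suppose cycles of bounded length generate the cycle space, as on a square lattice with open boundaries. These cycles split into $\mathcal O(1)$ vertex-disjoint families. Direct interferometry then gives time $\tilde{\mathcal O}(\epsilon^{-1})$ with passive pulses. The polynomial cost is caused entirely by long cycles.

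## 4 Conclusion and discussion

Trusted two-site operations can be removed from Fermi-Hubbard learning without losing the Heisenberg scaling in $\epsilon$. Under particle-number conservation, the worst-case price is an additive time of order $N^{1/2}$ for free Fermions and $N^{1/3}$ for interacting ones, up to logarithms. The unknown interaction thus makes the model polynomially easier to learn.

Several theoretical questions remain. The bounds are tight in the worst case over graphs, but the optimal time for a given graph is open, including for the two-dimensional torus. So is the crossover between the two exponents as the interaction tends to zero. Theorem 8 allows adaptivity between experiments, but does not cover measurements with long-range feedforward inside one experiment.

On the experimental side, the flux protocols assume accurate preparation, pulses and readout. Unlike the protocol of [1], they are not shown to tolerate a constant error per site. We have also not optimized the number of pulses.

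## References

1. H. Ni, H. Li, L. Ying, *Quantum Hamiltonian learning for the Fermi-Hubbard model*, Acta Appl. Math. 191 (2024).
2. H.-Y. Huang, Y. Tong, D. Fang, Y. Su, *Learning many-body Hamiltonians with Heisenberg-limited scaling*, Phys. Rev. Lett. 130, 200403 (2023).
3. A. Mirani, P. Hayden, *Learning interacting fermionic Hamiltonians at the Heisenberg limit*, arXiv:2403.00069.
4. M. Shin, J. Lee, I. Marvian, Y. Tong, *Emergent prethermal symmetries for scalable Hamiltonian learning*, arXiv:2609.27181.
5. A. Christensen, A. Zhao, *Learning fermionic linear optics with Heisenberg scaling and physical operations*, arXiv:2602.05058.
6. T. Möbus, D. Stilck França, C. Rouzé, *Learning local fermionic Lindbladians under parity superselection*, arXiv:2610.00448.
7. S. D. Bartlett, T. Rudolph, R. W. Spekkens, *Reference frames, superselection rules, and quantum information*, Rev. Mod. Phys. 79, 555 (2007).
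8. B. Yurke, D. Stoler, *Einstein-Podolsky-Rosen effects from independent particle sources*, Phys. Rev. Lett. 68, 1251 (1992).
9. H.-S. Sim, E. V. Sukhorukov, *Multiparticle interference, GHZ entanglement, and full counting statistics*, Phys. Rev. Lett. 96, 020407 (2006).
10. S. Horvat, P. A. Guérin, L. Apadula, F. Del Santo, *Probing quantum coherence at a distance and Aharonov-Bohm non-locality*, arXiv:2004.13080.
11. D. V. Averin, C. Bruder, *Indistinguishability of quantum states and rotation counting*, arXiv:1711.01495.
12. E. Lieb, T. Schultz, D. Mattis, *Two soluble models of an antiferromagnetic chain*, Ann. Phys. 16, 407 (1961).
13. Y. Chu, X. Li, J. Cai, *Strong quantum metrological limit from many-body physics*, Phys. Rev. Lett. 130, 170801 (2023).
14. A. Kitaev, *Unpaired Majorana fermions in quantum wires*, Phys.-Usp. 44, 131 (2001).
15. A. Gilyén, Y. Su, G. H. Low, N. Wiebe, *Quantum singular value transformation and beyond*, STOC 2019; theorem numbers refer to arXiv:1806.01838.
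16. G. H. Low, T. J. Yoder, I. L. Chuang, *Methodology of resonant equiangular composite quantum gates*, Phys. Rev. X 6, 041067 (2016).
17. H. Levine et al., *Parallel implementation of high-fidelity multiqubit gates with neutral atoms*, Phys. Rev. Lett. 123, 170503 (2019).
18. W. R. Clements et al., *Optimal design for universal multiport interferometers*, Optica 3, 1460 (2016).
19. S. Kimmel, G. H. Low, T. J. Yoder, *Robust calibration of a universal single-qubit gate set via robust phase estimation*, Phys. Rev. A 92, 062315 (2015).
20. H. Ni, H. Li, L. Ying, *On low-depth algorithms for quantum phase estimation*, Quantum 7, 1165 (2023).
21. B. Nachtergaele, R. Sims, A. Young, *Lieb-Robinson bounds, the spectral flow, and stability of the spectral gap for lattice fermion systems*, Contemp. Math. 717 (2018).
22. P. Erdős, L. Pósa, *On independent circuits contained in a graph*, Canad. J. Math. 17, 347 (1965).
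23. M. Freedman, M. B. Hastings, *Building manifolds from quantum codes*, Geom. Funct. Anal. 31, 855 (2021).
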